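\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ddt}{\tfrac{\mathrm{d}}{\mathrm{d}t}}

\title{Distance-Based Formation Control with Prescribed Performance on Arbitrary Connected Graphs:\\ The Exact Funnel Width for Continuous Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
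\maketitle

\begin{abstract}
We study how agents with unknown nonlinear dynamics of higher relative degree can keep their mutual distances within prescribed funnels. Schaa, Charitidou, Dimarogonas and Berger treated this problem for trees and for minimally and infinitesimally rigid frameworks. We remove both restrictions. For every connected undirected graph and every realizable choice of distances there is a threshold $\delta^\star\in(0,\infty]$, determined by tensegrity stresses, with two properties. Every Lipschitz funnel whose widths stay away from zero and have supremum less than $\delta^\star$ is enforced by a distributed model-free controller, with bounded signals, from every initial configuration inside the funnel. No larger bound is possible for any controller, even a centralized and model-based one, that works for all admissible initial times and configurations and whose trajectories depend continuously on them. Collision avoidance between arbitrary pairs of agents can be included in the specification, and a variant of the controller tracks a centroid velocity.
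\end{abstract}

\section{Introduction}

Many tasks of a multi-agent system require the agents to hold a geometric pattern while each of them senses only a few others. In distance-based formation control the pattern is given by desired lengths of the edges of a graph, so that no common coordinate frame is needed; see the survey \cite{OPA}. Gradient laws stabilize infinitesimally rigid formations locally \cite{KBF}, and trees play a distinguished role in their global analysis \cite{DJ}. Almost global planar formation control on connected graphs was recently addressed in \cite{ZWG}. The objective in these works is asymptotic convergence.

Bounds that hold during the transient, and in spite of unknown dynamics, are the subject of funnel control \cite{IRS,BIR} and prescribed performance control \cite{BR08,BR14}. Such bounds on distance errors were obtained for rigid bodies on trees in \cite{VND}, and for single integrators on minimally and infinitesimally rigid frameworks in \cite{MBHB}. The closest work to ours is that of Schaa, Charitidou, Dimarogonas and Berger \cite{SCDB}. It covers both classes of graphs for unknown nonlinear agents of relative degree $r\ge2$ that follow a virtual leader, and it names collision avoidance as a topic for future work. Coupled time-varying constraints of a general form are handled in \cite{MLBD} by merging them into one scalar constraint, which makes the feedback depend on all constraints at once.

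The proofs in \cite{VND,MBHB,SCDB} rely on the edge constraints being independent, that is, on a rigidity matrix of full row rank. This fails as soon as one redundant edge is added to a rigid framework. It also fails for a rhombus, which can fold flat, and for a collinear triangle. To our knowledge, it has not been determined which funnels can be enforced on such graphs.

We replace independence by a weaker condition: the constraints that are \emph{active} at the funnel boundary must not support an equilibrium of forces in which upper bounds pull and lower bounds push. We call such funnels stress-free. Throughout, funnels are Lipschitz and their widths stay away from zero. We prove the following.
\begin{enumerate}[1)]
\item A distributed model-free controller enforces every stress-free funnel with bounded signals (Theorem~\ref{thm:main}). In contrast to \cite{SCDB}, the agents may be dynamically coupled and have unknown positive definite input gains. No derivatives of the neighbors' positions are used, and the initial derivatives are arbitrary.
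\item The condition cannot be weakened. Call a funnel continuously enforceable if, from all admissible initial times and configurations, there are admissible motions that depend continuously on these data. A funnel is stress-free if, and only if, all funnels sufficiently close to it are continuously enforceable (Theorem~\ref{thm:char}).
\item For every connected graph with realizable distances there is $\delta^\star>0$ such that all funnels narrower than $\delta^\star$ are stress-free. For every $\delta>\delta^\star$, some funnel narrower than $\delta$ is not continuously enforceable (Theorem~\ref{thm:width}). Trees are the only connected graphs on which all funnels are continuously enforceable (Corollary~\ref{cor:tree}).
\end{enumerate}

Several ingredients are known. The controller feeds the gradient of a barrier function into a cascade of the type used in \cite{BR14,BIR}. Stresses with sign conditions come from tensegrity theory \cite{RW,Con}, and their absence is the Mangasarian--Fromovitz constraint qualification. The positivity of $\delta^\star$ is an application of a theorem of Bolte, Hochart and Pauwels \cite{BHP}. That the topology of a configuration space can change only at stressed configurations was shown for hard spheres in \cite{BBK}.

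The main new argument is a converse of the last statement: \emph{every} stress, however degenerate, causes a change of topology at nearby widths (Lemma~\ref{lem:change}). The classical converse of Guddat, Jongen and R\"uckmann \cite{GJR} allows the constraint functions to be perturbed, whereas we may vary only the bounds. For general functions that is not enough, as the sets $\{s\in\R\mid s^3<c\}$ show. Our proof uses the negative eigenspace of the stress energy of \cite{Con}, in the spirit of the topological theory of quadratic inequalities \cite{AL}.

Section~\ref{sec:prelim} collects the tools and states the problem. Section~\ref{sec:suff} presents the controller, Section~\ref{sec:nec} proves necessity, Section~\ref{sec:width} determines the admissible width, and Section~\ref{sec:centroid} treats the centroid. Explicit widths are computed in Section~\ref{sec:ex}, and Section~\ref{sec:concl} concludes.

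\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm of a vector. For a vector-valued function, $\|\psi\|_\infty=\sup_t\|\psi(t)\|_\infty$. Inequalities between vectors are meant componentwise, and $\one$ is the vector of ones. Lipschitz means globally Lipschitz.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}

\subsection{Funnel Control}

Each stage of the controller is analyzed with the following standard estimate.

\begin{lemma}\label{lem:funnel}
Let $J=[t_1,\tau)$ with $\tau\le\infty$, and let $\chi:J\to[\chi_0,\chi_1]$ be Lipschitz, where $\chi_0>0$. Let $y:J\to\R^n$ be locally absolutely continuous such that $e=\chi y$ satisfies $\|e\|<1$, and put $v=-e/(1-\|e\|^2)$. Suppose that $\dot y=p+\Gamma v$ almost everywhere, where $p$ and $\Gamma$ are essentially bounded and $\langle q,\Gamma(t)q\rangle\ge\gamma\|q\|^2$ for some $\gamma>0$, all $q\in\R^n$ and almost all $t$. Then $\sup_J\|e\|<1$, and $v$ is bounded and Lipschitz.
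\end{lemma}

\begin{proof}
There is a constant $C$ such that, almost everywhere,
\[
\tfrac12\ddt\|e\|^2=\frac{\dot\chi}{\chi}\|e\|^2+\chi\langle e,p\rangle+\chi\langle e,\Gamma v\rangle\le C-\chi_0\gamma\frac{\|e\|^2}{1-\|e\|^2}.
\]
Choose $\rho\in[\|e(t_1)\|,1)$ such that the right-hand side is negative for $\|e\|\ge\rho$. Then $\|e\|\le\rho$ on $J$. Hence $v$, $\dot y$, $\dot e$ and $\dot v$ are essentially bounded.
\end{proof}

\subsection{Distance Constraints and Stresses}

Let $V=\{1,\dots,m\}$ and $\tilde V=V\cup\{L\}$, where $L$ stands for a virtual leader. A \emph{configuration} is a vector $z=(z_1,\dots,z_m)\in\R^{mn}$ of positions relative to the leader, and we set $z_L=0$.

A \emph{constraint} $a=(\{i,j\},\sigma_a)$ consists of two distinct vertices of $\tilde V$ and a sign. It is a \emph{cable} if $\sigma_a=1$ and a \emph{strut} if $\sigma_a=-1$. Its length is $\ell_a(z)=\|z_i-z_j\|$. A \emph{specification} is a set $\cC$ of constraints with nominal lengths $d_a>0$ such that the cables form a connected graph on $\tilde V$. It is \emph{realizable} if some $z$ satisfies $\sigma_a(\ell_a(z)-d_a)\le0$ for all $a\in\cC$. The set of widths is the open box
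\[
\cW=\{w\in\R^{\cC}\mid w_a>0\text{ for all }a,\ \ w_a<d_a\text{ for all struts }a\},
\]
and the admissible configurations for $w\in\cW$ form the set
\[
A(w)=\{z\in\R^{mn}\mid \sigma_a(\ell_a(z)-d_a)<w_a\text{ for all }a\in\cC\}.
\]

The main case is the \emph{graph specification} of a connected graph $\tilde G$ on $\tilde V$ with desired distances $d_{ij}$. It has one cable and one strut of nominal length $d_{ij}$ on each edge, and these bound the distance error from above and below. Further struts between non-adjacent vertices express collision avoidance.

It is convenient to square the lengths. Put
\[
g_a(z)=\tfrac12\sigma_a\ell_a(z)^2,\qquad c_a(w)=\tfrac12\sigma_a(d_a+\sigma_aw_a)^2 .
\]
Then $A(w)=\{z\mid g(z)<c(w)\}$, and each $g_a$ is a quadratic form. Each $c_a$ depends only on $w_a$ and is strictly increasing, so $c$ is a homeomorphism of $\cW$ onto an open box. Since the cables connect $\tilde V$, the sets $\{z\mid g(z)\le c(w)\}$ are uniformly bounded when $w$ ranges over a bounded set.

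\begin{definition}
Let $w\in\cW$ and $g(z)\le c(w)$. A \emph{stress} of $(w,z)$ is a nonzero vector $\lambda\in\R^{\cC}$, $\lambda\ge0$, such that
\begin{equation}\label{eq:stress}
\sum_{a\in\cC}\lambda_a\nabla g_a(z)=0\qquad\text{and}\qquad \lambda_a\big(c_a(w)-g_a(z)\big)=0\quad\text{for all }a\in\cC.
\end{equation}
The pair $(w,z)$ is \emph{critical} if it has a stress. The set of all $w$ that belong to a critical pair is denoted by $\Sigma$.
\end{definition}

The first condition in \eqref{eq:stress} says that the forces $\lambda_a\sigma_a(z_j-z_i)$ balance at every $i\in V$. By summation they then balance at $L$ as well. The second condition says that only \emph{active} constraints, those with $g_a(z)=c_a(w)$, carry a force. Normalizing $\sum_a\lambda_a=1$ and passing to convergent subsequences shows that $\Sigma$ is closed in $\cW$.

\begin{definition}
A \emph{funnel} is a Lipschitz function $\psi:\R_{\ge0}\to\cW$ whose range lies in a compact subset of $\cW$. It is \emph{stress-free} if the closure of its range does not meet $\Sigma$. We write
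\[
\cF_\psi=\{(t,z)\in\R_{\ge0}\times\R^{mn}\mid z\in A(\psi(t))\}.
\]
A union $\Omega$ of connected components of $\cF_\psi$ is \emph{stress-free} if the closure $K_\Omega$ of $\{(\psi(t),z)\mid(t,z)\in\Omega\}$ contains no critical pair.
\end{definition}

The set $K_\Omega$ is a compact subset of $\cW\times\R^{mn}$. If $\psi$ is stress-free, then so is $\Omega=\cF_\psi$.

\begin{lemma}\label{lem:uniform}
If $\Omega$ is stress-free, then there is $\varepsilon>0$ such that
\[
\Big\|\sum_a\lambda_a\nabla g_a(z)\Big\|\ge\varepsilon\sum_a\lambda_a
\]
for all $(w,z)\in K_\Omega$ and all $\lambda\ge0$ supported on $\{a\mid c_a(w)-g_a(z)\le\varepsilon\}$.
\end{lemma}

\begin{proof}
Otherwise there is a counterexample $(w^k,z^k,\lambda^k)$ with $\sum_a\lambda^k_a=1$ for each $\varepsilon=1/k$. A subsequence converges to some $(w,z,\lambda)$ with $(w,z)\in K_\Omega$, and $\lambda$ is a stress of $(w,z)$.
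\end{proof}

\subsection{Tools from Geometry and Topology}

We use two known results. The first is \cite[Theorem~3.1(i)]{BHP}, specialized to polynomials.

\begin{lemma}\label{lem:BHP}
Let $P_1,\dots,P_q$ be real polynomials on $\R^N$ such that $\{z\mid P(z)\le0\}$ is nonempty. Then there is $\varepsilon_0>0$ such that, for all $\mu\in(0,\varepsilon_0)^q$ and all $z$ with $P(z)\le\mu$, the convex hull of $\{\nabla P_k(z)\mid P_k(z)=\mu_k\}$ does not contain $0$.
\end{lemma}

The second follows from the long exact homotopy sequence of a pair and the compression criterion \cite[Section~4.1]{Hat}.

\begin{lemma}\label{lem:compress}
Let the inclusion $B'\subseteq B$ be a homotopy equivalence, and let $T$ be a closed disc of dimension $k\ge0$. Every continuous map $T\to B$ that sends $\partial T$ into $B'$ is homotopic in $B$, relative to $\partial T$, to a map into $B'$.
\end{lemma}

\subsection{Problem Formulation}\label{sec:problem}

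Agent $i\in V$ has position $x_i(t)\in\R^n$, relative degree $r_i\ge2$ and dynamics
\begin{equation}\label{eq:sys}
x_i^{(r_i)}(t)=f_i\big(\nu_i(t),X(t)\big)+\Gamma_i\big(\nu_i(t),X(t)\big)u_i(t),\qquad X(t_0)=X^0 .
\end{equation}
Here $t_0\ge0$, and the state $X$ collects all $x_j^{(k)}$ with $j\in V$ and $0\le k<r_j$. The disturbances $\nu_i$ are bounded measurable functions with values in a Euclidean space. The maps $f_i$ and $\Gamma_i$, with values in $\R^n$ and $\R^{n\times n}$, are continuously differentiable, and $\Gamma_i+\Gamma_i^\top$ is positive definite at every point. The leader trajectory $x_L:\R_{\ge0}\to\R^n$ is bounded and Lipschitz. The controller knows neither $f_i$, $\Gamma_i$, $\nu_i$ nor any bound on them or on $x_L$.

Let $z_i=x_i-x_L$. Given a specification and a funnel $\psi$, we seek a distributed feedback that achieves $z(t)\in A(\psi(t))$ for all $t\ge t_0$ and keeps all signals bounded. The setting of \cite{SCDB} is the case of a graph specification with $r_i=r$, $\Gamma_i=I_n$, uncoupled $f_i$, and widths $\psi_a=\varphi_{ij}\zeta_{\max,ij}$ for cables and $\psi_a=\varphi_{ij}\zeta_{\min,ij}$ for struts.

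To state what no continuous feedback can achieve, we use a notion that does not refer to any dynamics.

\begin{definition}\label{def:enf}
A funnel $\psi$ is \emph{continuously enforceable} if there is a jointly continuous map $(t,t_0,z^0)\mapsto Z(t;t_0,z^0)$, defined for $(t_0,z^0)\in\cF_\psi$ and $t\ge t_0$, such that $Z(t_0;t_0,z^0)=z^0$ and $Z(t;t_0,z^0)\in A(\psi(t))$.
\end{definition}

Suppose that a controller keeps the agents in the funnel whenever they start at rest at an admissible time and configuration, and that the solutions depend continuously on these data. Then the solutions form such a map $Z$. The controller may be dynamic, centralized and model-based, and it may know the future of $\psi$.

\section{Main Results}

\subsection{Stress-Free Funnels}\label{sec:suff}

Choose a nonincreasing function $\kappa\in C^1((0,\infty),\R_{\ge0})$ with $\int_0^1\kappa(h)\,\mathrm{d}h=\infty$. Further choose a bounded, nondecreasing Lipschitz function $\chi:\R_{\ge0}\to\R_{\ge0}$ that vanishes exactly at $0$. Examples are
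\begin{equation}\label{eq:choice}
\kappa(h)=\max\{0,\,1/h-1/b\}^2,\qquad \chi(t)=\beta\tanh t,\qquad b,\beta>0 .
\end{equation}
The margin of the constraint $a$ is $h_a(t)=c_a(\psi(t))-g_a(z(t))$. Agent $i$ forms the reference velocity
\begin{equation}\label{eq:xi}
\xi_i=-\sum_{a=(\{i,j\},\sigma_a)\in\cC}\sigma_a\,\kappa(h_a)\,(x_i-x_j),
\end{equation}
where the sum runs over the constraints that contain $i$. In stacked form, $\xi=-\sum_a\kappa(h_a)\nabla g_a(z)$. The control law is defined recursively, for $k=1,\dots,r_i-1$, by
\begin{equation}\label{eq:ctrl}
v_{i,0}=\xi_i,\qquad e_{i,k}=\chi(t-t_0)\big(x_i^{(k)}-v_{i,k-1}\big),\qquad v_{i,k}=\frac{-e_{i,k}}{1-\|e_{i,k}\|^2},\qquad u_i=v_{i,r_i-1}.
\end{equation}
Thus agent $i$ needs only the derivatives of its own position and the relative positions $x_i-x_j$, and it may evaluate them in any fixed orthonormal frame. With the choice \eqref{eq:choice}, a constraint contributes only when $h_a<b$. Two agents linked only by a collision strut therefore need to sense each other only at close range.

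Let $\cD$ be the relatively open set of all $(t,X)$ with $t\ge t_0$ at which all $h_a>0$ and, recursively, all $\|e_{i,k}\|<1$. By a solution of the closed loop we mean a locally absolutely continuous function $X$ on an interval $[t_0,\tau)$, with graph in $\cD$, that satisfies \eqref{eq:sys} and \eqref{eq:ctrl} almost everywhere and has the given initial value.

\begin{theorem}\label{thm:main}
Consider a system \eqref{eq:sys} as in Section~\ref{sec:problem}, a specification and a funnel $\psi$. Let $\Omega$ be a stress-free union of components of $\cF_\psi$, and let $(t_0,z(t_0))\in\Omega$. Then the closed loop \eqref{eq:sys}, \eqref{eq:ctrl} has a unique maximal solution. It is defined on $[t_0,\infty)$, and
\begin{enumerate}[a)]
\item $X$ and $u_1,\dots,u_m$ are bounded,
\item there is $\varepsilon_1>0$ such that $\sigma_a\big(\ell_a(z(t))-d_a\big)\le\psi_a(t)-\varepsilon_1$ for all $a\in\cC$ and $t\ge t_0$.
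\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: Local existence.} Since $\chi(0)=0$, all $e_{i,k}$ vanish at $t_0$, so $(t_0,X^0)\in\cD$. On $\cD$ the right-hand side of the closed loop is measurable in $t$, locally bounded, and locally Lipschitz in $X$, locally uniformly in $t$. By \cite[\S10, Theorem~XX]{Wal} there is a unique maximal solution on an interval $[t_0,\tau)$, and its graph is not contained in a compact subset of $\cD$. The graph of $z$ is a connected subset of $\cF_\psi$ and hence lies in $\Omega$. In particular, $z$ and all $x_i$ are bounded.

Fix $t_1\in(t_0,\tau)$. By continuity, the required bounds hold on $[t_0,t_1]$, so we work on $J=[t_1,\tau)$. With $\chi_0=\chi(t_1-t_0)>0$ we have
\begin{equation}\label{eq:apriori}
\|x_i^{(k)}-v_{i,k-1}\|<1/\chi_0\quad\text{on }J,\qquad 1\le k\le r_i-1 .
\end{equation}
As $x_L$ is Lipschitz, it follows that $\dot z-\xi$ is essentially bounded on $J$.

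\emph{Step 2: Large barrier forces do not cancel.} Put $S=\sum_a\kappa(h_a)$. Let $C_0$ bound all $\|\nabla g_a(z)\|$ on $K_\Omega$, and take $\varepsilon$ from Lemma~\ref{lem:uniform}. Apply that lemma to the terms of $\xi$ with $h_a\le\varepsilon$. Each of the other terms has $\kappa(h_a)\le\kappa(\varepsilon)$. This gives
\begin{equation}\label{eq:nocancel}
\varepsilon S-C_1\le\|\xi\|\le C_0S,\qquad C_1=|\cC|\,\kappa(\varepsilon)(\varepsilon+C_0).
\end{equation}

\emph{Step 3: The margins stay away from zero.} Let $\bar h$ be an upper bound for all $h_a$, and define
\[
U(h)=\int_h^{\bar h}\kappa(s)\,\mathrm{d}s\ge0,\qquad W(t)=\sum_aU(h_a(t)).
\]
The functions $c_a\circ\psi$ are Lipschitz. By Step~1 and the upper bound in \eqref{eq:nocancel}, there is a constant $C_2$ such that, almost everywhere on $J$,
\[
\dot W=-\sum_a\kappa(h_a)\ddt c_a(\psi)-\langle\xi,\dot z-\xi\rangle-\|\xi\|^2\le C_2S-\|\xi\|^2 .
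\]
By the lower bound in \eqref{eq:nocancel}, there is $S_0$ such that $\dot W\le0$ for almost all $t$ with $S(t)\ge S_0$. Since $\kappa(h)\to\infty$ as $h\to0$, there is $h_0\in(0,\bar h]$ such that $S<S_0$ implies $h_a\ge h_0$ for all $a$, and hence $W\le W_0:=|\cC|\,U(h_0)$. Thus $\dot W\le0$ almost everywhere on $\{W>W_0\}$, and so $W\le\max\{W(t_1),W_0\}$ on $J$. Because $U(h)\to\infty$ as $h\to0$, every $h_a$ has a positive lower bound.

Consequently $\xi$ is bounded, and therefore $z$ and all $h_a$ are Lipschitz on $J$. The $h_a$ take values in a compact subset of $(0,\infty)$, so $\xi$ is Lipschitz on $J$ as well.

\emph{Step 4: The state is bounded.} We claim that $v_{i,k}$ is bounded and Lipschitz on $J$ for $0\le k\le r_i-2$. For $k=0$ this is Step~3. Let $1\le k\le r_i-2$ and assume the claim for $k-1$. The function $y=x_i^{(k)}-v_{i,k-1}$ satisfies
\[
\dot y=\big[(x_i^{(k+1)}-v_{i,k})-\dot v_{i,k-1}\big]+v_{i,k},
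\]
and the bracket is essentially bounded by \eqref{eq:apriori}. Lemma~\ref{lem:funnel} yields the claim for $k$, together with $\sup_J\|e_{i,k}\|<1$. Now \eqref{eq:apriori} shows that $X$ is bounded.

\emph{Step 5: The inputs are bounded.} By Step~4, $(\nu_i,X)$ stays in a compact set. Along the solution, $f_i$ and $\Gamma_i$ are therefore bounded and $\Gamma_i+\Gamma_i^\top$ is uniformly positive definite. The function $y=x_i^{(r_i-1)}-v_{i,r_i-2}$ satisfies
\[
\dot y=\big[f_i-\dot v_{i,r_i-2}\big]+\Gamma_iv_{i,r_i-1}.
\]
By Lemma~\ref{lem:funnel}, $\sup_J\|e_{i,r_i-1}\|<1$ and $u_i$ is bounded.

\emph{Step 6: The solution is global.} If $\tau$ were finite, Steps~3--5 would confine the graph of $X$ to a compact subset of $\cD$, contrary to Step~1. Hence $\tau=\infty$, and a) holds. Finally,
\[
h_a=\big(\psi_a-\sigma_a(\ell_a-d_a)\big)\cdot\tfrac12\big(d_a+\sigma_a\psi_a+\ell_a\big),
\]
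and the second factor is positive and bounded. So b) follows from Step~3.
\end{proof}

\begin{remark}\label{rem:compare}
Consider a graph specification, and let $R$ be the rigidity matrix of $\tilde G$, that is, half the Jacobian of the vector of squared edge lengths. The cable and the strut of an edge are never active at the same time. A stress therefore gives a nonzero vector in $\ker R^\top$, with entries $\sigma_a\lambda_a$. Hence $\Omega$ is stress-free whenever the smallest eigenvalue of $RR^\top$ has a positive lower bound on $\Omega$. This is the property on which the proof of \cite[Theorem~3.3]{SCDB} rests. A bound near the target alone does not suffice if the agents may start in another component; see Example~\ref{ex:flip}.
\end{remark}

\subsection{Necessity of the Stress Condition}\label{sec:nec}

We first show that continuous enforceability prevents the topology of $A(\psi(t))$ from changing while the funnel shrinks. We then show that every stress produces such a change.

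\begin{lemma}\label{lem:equiv}
Let $\psi$ be continuously enforceable and componentwise nonincreasing on $[t_1,t_2]$. Then the inclusion $\iota:A(\psi(t_2))\to A(\psi(t_1))$ is a homotopy equivalence.
\end{lemma}

\begin{proof}
Let $\Phi=Z(t_2;t_1,\cdot)$. For $s\in[t_1,t_2]$ we have $A(\psi(t_2))\subseteq A(\psi(s))\subseteq A(\psi(t_1))$. Thus $(s,z)\mapsto Z(s;t_1,z)$ is a homotopy on $A(\psi(t_1))$ from the identity to $\iota\circ\Phi$. Likewise, $(s,z)\mapsto Z(t_2;s,z)$ is a homotopy on $A(\psi(t_2))$ from $\Phi\circ\iota$ to the identity.
\end{proof}

\begin{lemma}\label{lem:change}
Let $w^\star\in\Sigma$, let $\mathcal U\subseteq\cW$ be an open neighborhood of $w^\star$, and let $\theta\in(0,1)$. Then there is $\zeta\in\mathcal U$ such that the inclusion $A(\theta\zeta)\subseteq A(\zeta)$ is not a homotopy equivalence.
\end{lemma}

\begin{proof}
Assume that the inclusion is a homotopy equivalence for every $\zeta\in\mathcal U$. We use this to push a disc through the stressed configuration into the region of negative stress energy, and then show that this is impossible.

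\emph{Step 1: The stress energy.} Let $\lambda$ be a stress of a pair $(w^\star,z^\star)$, and put
\[
Q(z)=\langle\lambda,g(z)\rangle=\tfrac12z^\top Mz,\qquad \Lambda(w)=\langle\lambda,c(w)\rangle,
\]
where $M$ is symmetric. Since $\lambda\ge0$ and $\lambda\neq0$, the function $\Lambda$ is nondecreasing in each variable, and
\begin{equation}\label{eq:QL}
\Lambda(\theta w)<\Lambda(w)\qquad\text{and}\qquad Q<\Lambda(w)\ \text{ on }A(w)\qquad\text{for all }w\in\cW.
\end{equation}
By \eqref{eq:stress} we have $Mz^\star=0$, so $Q(z)=Q(z-z^\star)$. Let $N$ be the sum of the eigenspaces of $M$ for negative eigenvalues, and let $\pi$ be the orthogonal projection onto $N$. Then $\pi z^\star=0$, and $Q(z)<0$ implies $\pi z\ne0$.

\emph{Step 2: A disc with widths attached to its points.} Let $D$ be a closed cube of full dimension in the affine space $z^\star+N$, centered at $z^\star$, and let $\partial D$ be its relative boundary. If $N=\{0\}$, then $D=\{z^\star\}$ and $\partial D=\emptyset$. We have $Q\le0$ on $D$ and $Q<0$ on $\partial D$. If $D$ is small enough, then
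\[
c(\hat w(y))=c(w^\star)+g(y)-g(z^\star)
\]
defines a continuous map $\hat w:D\to\mathcal U$. From $g(z^\star)\le c(w^\star)$ and the second condition in \eqref{eq:stress} we obtain
\begin{equation}\label{eq:what}
g(y)\le c(\hat w(y))\qquad\text{and}\qquad\Lambda(\hat w(y))=Q(y)\qquad\text{for }y\in D .
\end{equation}
Hence $\Lambda(\theta\hat w(y))<0$ on $D$ and $\Lambda(\hat w(y))<0$ on $\partial D$. By compactness there is $\eta>0$ such that, with $w^+(y)=\hat w(y)+2\eta\one$, all boxes $\{w\mid\hat w(y)\le w\le w^+(y)\}$ lie in $\mathcal U$, and
\begin{equation}\label{eq:neg}
\Lambda(\theta w^+(y))<0\quad\text{for }y\in D,\qquad\Lambda(w^+(y))<0\quad\text{for }y\in\partial D .
\end{equation}

\emph{Step 3: Deformation of the disc.} We construct a continuous map $H:D\times[0,1]\to\R^{mn}$ such that, for all $y$ and $s$,
\begin{equation}\label{eq:H}
H(y,0)=y,\qquad H(y,s)\in A(w^+(y)),\qquad H(y,1)\in A(\theta w^+(y)).
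\end{equation}
Triangulate $D$ so finely that each $\hat w_a$ varies by at most $\eta$ on each simplex. For a closed simplex $S$ of any dimension, put $w^S_a=\eta+\max_{y\in S}\hat w_a(y)$. Then
\[
\hat w(y)+\eta\one\le w^S\le w^+(y)\qquad\text{for all }y\in S .
\]
So $w^S\in\mathcal U$, and $S\subseteq A(w^S)$ by \eqref{eq:what}. Moreover, $w^{S'}\le w^S$ for every face $S'$ of $S$. To obtain \eqref{eq:H}, it suffices to achieve $H(y,0)=y$ and
\begin{equation}\label{eq:HS}
H(S\times[0,1])\subseteq A(w^S),\qquad H(S\times\{1\})\subseteq A(\theta w^S)
\end{equation}
for every simplex $S$.

We proceed by induction on $k=\dim S\ge0$. Suppose that $H$ has been defined over all simplices of smaller dimension. Then $H$ is given on
\[
T=(S\times\{0\})\cup(\partial S\times[0,1]),
\]
which is a $k$-disc with boundary $\partial S\times\{1\}$. For $k=0$ it is a single point. Since $w^{S'}\le w^S$ for the faces $S'$, the map $H$ sends $T$ into $A(w^S)$ and $\partial T$ into $A(\theta w^S)$. By our assumption and Lemma~\ref{lem:compress}, $H|_T$ is homotopic in $A(w^S)$, relative to $\partial T$, to a map into $A(\theta w^S)$. The prism $S\times[0,1]$ is a $(k+1)$-ball whose boundary consists of the two discs $T$ and $S\times\{1\}$, glued along $\partial T$. The homotopy therefore defines an extension of $H$ to the prism that satisfies \eqref{eq:HS}. The finitely many extensions agree over common faces, so $H$ is continuous.

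\emph{Step 4: A degree argument.} By \eqref{eq:QL}, \eqref{eq:neg} and \eqref{eq:H}, the function $Q\circ H$ is negative on $D\times\{1\}$ and on $\partial D\times[0,1]$. By Step~1, $\pi\circ H$ has no zero on these sets. If $N=\{0\}$, this is already a contradiction. Otherwise, the map $\pi H(y,0)=y-z^\star$ has Brouwer degree one on $D$ with respect to $0\in N$. By homotopy invariance the same is true for $\pi H(\cdot,1)$, which must then have a zero. This contradiction proves the lemma.
\end{proof}

\begin{theorem}\label{thm:char}
For a specification and a funnel $\psi$, the following are equivalent.
\begin{enumerate}[(i)]
\item The funnel $\psi$ is stress-free.
\item There is $\eta>0$ such that, for every funnel $\tilde\psi$ with $\|\tilde\psi-\psi\|_\infty<\eta$, the control law \eqref{eq:ctrl} built from $\tilde\psi$ achieves the conclusions of Theorem~\ref{thm:main} for all systems \eqref{eq:sys} and all initial data with $(t_0,z(t_0))\in\cF_{\tilde\psi}$.
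\item There is $\eta>0$ such that every funnel $\tilde\psi$ with $\|\tilde\psi-\psi\|_\infty<\eta$ is continuously enforceable.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii): The closure of the range of $\psi$ is a compact subset of the open set $\cW\setminus\Sigma$. Hence all funnels close to $\psi$ are stress-free, and Theorem~\ref{thm:main} applies.

(ii)$\Rightarrow$(iii): Take $\ddot x_i=u_i$, $x_L=0$ and zero initial velocities. Extend $\tilde\psi$ and $\chi$ to negative arguments by their values at $0$. The right-hand side of the closed loop is then locally Lipschitz in $(t,t_0,X)$ on an open set. So the solutions depend continuously on $(t,t_0,z^0)$, and they provide the map $Z$.

(iii)$\Rightarrow$(i): Suppose that some $w^\star\in\Sigma$ lies in the closure of the range of $\psi$, and let $\eta>0$. Choose an open cube $B$ around $w^\star$ with closure in $\cW$ and side length less than $\eta$. Choose $\theta\in(0,1)$ and an open neighborhood $\mathcal U\subseteq B$ of $w^\star$ with $\theta\,\mathcal U\subseteq B$, and take $\zeta\in\mathcal U$ from Lemma~\ref{lem:change}. There are times $s_1<t_1<t_2<s_2$ with $\psi([s_1,s_2])\subseteq B$. On $[s_1,s_2]$, replace $\psi$ by the piecewise affine function that takes the values $\psi(s_1)$, $\zeta$, $\theta\zeta$, $\psi(s_2)$ at these four times. The result is a funnel $\tilde\psi$ with $\|\tilde\psi-\psi\|_\infty<\eta$. By Lemma~\ref{lem:equiv} it is not continuously enforceable.
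\end{proof}

\subsection{Arbitrary Connected Graphs}\label{sec:width}

We now determine how wide the funnels may be. Define
\[
\delta^\star=\inf\{\|w\|_\infty\mid w\in\Sigma\},\qquad\inf\emptyset=\infty .
\]
This number depends only on the specification and on the dimension $n$.

\begin{theorem}\label{thm:width}
For every specification, the following statements hold.
\begin{enumerate}[a)]
\item If the specification is realizable, then $\delta^\star>0$.
\item Let $\psi$ be a funnel with $\|\psi\|_\infty<\delta^\star$. Then the control law \eqref{eq:ctrl} achieves the conclusions of Theorem~\ref{thm:main} for all systems \eqref{eq:sys} and all initial data with $z(t_0)\in A(\psi(t_0))$, and $\psi$ is continuously enforceable.
\item Let $\delta>\delta^\star$, and let $\varphi:\R_{\ge0}\to\R$ be Lipschitz, nonincreasing and nonconstant, with $\varphi(0)=1$ and $\inf\varphi>0$. Then there is $\zeta\in\cW$ with $\|\zeta\|_\infty<\delta$ such that the funnel $\psi(t)=\varphi(t)\zeta$ is not continuously enforceable.
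\end{enumerate}
\end{theorem}

\begin{proof}
a) By realizability, Lemma~\ref{lem:BHP} applies to the polynomials $P_a=g_a-\frac12\sigma_ad_a^2$. For $w\in\cW$, the inequality $g(z)\le c(w)$ reads $P(z)\le\mu$, with the same active constraints, where $\mu_a=w_a(d_a+\frac12\sigma_aw_a)>0$. If $\|w\|_\infty$ is small, then $\mu<\varepsilon_0\one$, and the lemma excludes a stress.

b) The funnel is stress-free by the definition of $\delta^\star$, so Theorem~\ref{thm:char} applies.

c) Choose $w^\star\in\Sigma$ with $\|w^\star\|_\infty<\delta$, and $t_2>0$ with $\theta:=\varphi(t_2)<1$. Apply Lemma~\ref{lem:change} with $\mathcal U=\{w\in\cW\mid\|w\|_\infty<\delta\}$, and then Lemma~\ref{lem:equiv} on $[0,t_2]$.
\end{proof}

Parts a) and b) involve no rigidity, rank or genericity assumption. The components of $\psi$ may have unrelated shapes and arbitrarily small positive lower bounds. The specification may contain collision struts between all pairs, and it remains realizable if some target configuration respects their nominal lengths.

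\begin{remark}
Definition~\ref{def:enf} involves all initial times. The bound $\delta^\star$ is also optimal for controllers that start only at $t_0=0$, provided that their trajectories depend continuously on the parameter $\zeta$ too. Indeed, in the setting of c), suppose that there were motions $Z(t;\zeta,z^0)\in A(\varphi(t)\zeta)$ starting at $z^0$, jointly continuous in $t\ge0$, $\zeta\in\mathcal U$ and $z^0\in A(\zeta)$. Then $H(y,s)=Z(st_2;w^+(y),y)$ would satisfy \eqref{eq:H}, which Step~4 of the proof of Lemma~\ref{lem:change} rules out.
\end{remark}

The next result recovers the guarantees of \cite[Theorem~3.1]{SCDB} for the control law \eqref{eq:ctrl}. It also shows that a restriction on the funnels is needed on every other graph.

\begin{corollary}\label{cor:tree}
For the graph specification of a connected graph $\tilde G$, the following are equivalent: $\tilde G$ is a tree; $\delta^\star=\infty$; every funnel is continuously enforceable.
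\end{corollary}

\begin{proof}
The last two statements are equivalent by Theorem~\ref{thm:width}.

Let $\tilde G$ be a tree and suppose that a stress exists. The edges carrying a force form a nonempty forest. Each of them has positive length and exactly one active constraint, so the forces cannot balance at a leaf of this forest. Thus $\Sigma=\emptyset$.

Now let $i_0,\dots,i_q$, $q\ge2$, be the vertices of a cycle, labeled so that the closing edge $\{i_0,i_q\}$ has the smallest nominal length. Choose $s\in(0,1)$ with $s\sum_{k=1}^qd_{i_{k-1}i_k}>d_{i_0i_q}$. Place $i_0,\dots,i_q$ in this order on a line, with gaps $s\,d_{i_{k-1}i_k}$. Put the other vertices at distinct further points, and translate so that $z_L=0$. For the $q$ struts along the path and for the cable on the closing edge, let $w_a=\sigma_a(\ell_a-d_a)$ and $\lambda_a=1/\ell_a$. For all other constraints, let $\lambda_a=0$ and choose $w_a>\max\{0,\sigma_a(\ell_a-d_a)\}$. Since all lengths are positive, this can be done with $w\in\cW$. Each vertex of the cycle is subject to two opposite unit forces, so $w\in\Sigma$.
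\end{proof}

\subsection{Control of the Formation Centroid}\label{sec:centroid}

As in \cite{MBHB,SCDB}, the leader can be replaced by a reference velocity $v_{\mathrm{ref}}$ for the centroid $x_c=\frac1m\sum_ix_i$, known to all agents. Let $m\ge2$ and consider a specification on $V$. In the definitions of Section~\ref{sec:prelim}, agent $m$ takes the place of $L$, so that $z=(x_i-x_m)_{i<m}$. Every agent, including $m$, applies \eqref{eq:xi} and \eqref{eq:ctrl} with $v_{i,0}=\xi_i+v_{\mathrm{ref}}$.

\begin{theorem}
Let $v_{\mathrm{ref}}$ be bounded and Lipschitz. In addition to the assumptions on \eqref{eq:sys}, suppose that $f_i$ and $\Gamma_i$ are bounded, and $\Gamma_i+\Gamma_i^\top$ is uniformly positive definite, on every set on which $\nu_i$, $z$ and all $x_j^{(k)}$ with $1\le k<r_j$ are bounded. Let $(t_0,z(t_0))$ lie in a stress-free union of components of $\cF_\psi$. Then the conclusions of Theorem~\ref{thm:main} hold, except that the absolute positions may be unbounded. Moreover,
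\[
\|\dot x_c(t)-v_{\mathrm{ref}}(t)\|<1/\chi(t-t_0)\qquad\text{for all }t>t_0 .
\]
\end{theorem}

\begin{proof}
We follow the proof of Theorem~\ref{thm:main}. Regard $g_a$ as a function of $x=(x_1,\dots,x_m)$, so that $\xi=-\sum_a\kappa(h_a)\nabla_xg_a$. The first $m-1$ blocks of $\xi$ form the vector $-\sum_a\kappa(h_a)\nabla_zg_a$. Hence \eqref{eq:nocancel} holds, with a larger $C_0$. By \eqref{eq:apriori}, $\dot x-\xi$ is bounded, so Step~3 applies with $\dot x$ in place of $\dot z$. It follows that $v_{i,0}$ is bounded and Lipschitz. Step~4 then bounds the derivatives of the positions, and Step~5 applies by the additional assumption. If $\tau$ were finite, $x$ would be bounded as well, so Step~6 is unchanged.

Finally, $\sum_i\xi_i=0$ by \eqref{eq:xi}. Therefore $\dot x_c-v_{\mathrm{ref}}=\frac1m\sum_i(\dot x_i-v_{i,0})$, and the estimate follows from $\|e_{i,1}\|<1$.
\end{proof}

\section{Examples}\label{sec:ex}

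All three examples concern graph specifications. We write $d_{\min}$ and $d_{\max}$ for the smallest and largest desired distance.

\begin{example}[Cycles]
Let $\tilde G$ be a cycle with lengths $d_1,\dots,d_q$, and let $\gamma$ be the smallest positive number of the form $\pm d_1\pm\dots\pm d_q$. If $\gamma<q\,d_{\min}$, then
\[
\delta^\star=\gamma/q
\]
in every dimension. To see this, orient the cycle and let $y_k$ be its edge vectors. The forces of a stress balance exactly when $\sigma_k\lambda_ky_k$ is the same vector for all $k$, and this vector is nonzero. So every edge has an active constraint, and $y_k=\sigma_k(d_k+\sigma_kw_k)y$ for a unit vector $y$. Since $\sum_ky_k=0$, we get $\sum_kw_k=-\sum_k\sigma_kd_k\ge\gamma$, and thus $\|w\|_\infty\ge\gamma/q$. Conversely, take signs that attain $\gamma$ and let $w=(\gamma/q)\one$. The same formula then defines a closed collinear polygon with stress $\lambda_k=1/\|y_k\|$.

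For an equilateral triangle with side $d$ this gives $\delta^\star=d/3$. For a rhombus with side $d$ it gives $\delta^\star=d/2$, and for the collinear triangle with sides $d,d,2d$ it gives $\delta^\star=2d/3$. In the last two cases, every funnel contains configurations at which the rigidity matrix does not have full row rank.
\end{example}

\begin{example}[Redundant edges]
Let $\tilde G$ have $p$ edges, let $x^\star\in\R^{n(m+1)}$ be a target, and let $\cO$ be the manifold of configurations congruent to it. Assume that $x^\star$ is infinitesimally rigid, so that $\ker R(y)$ is the tangent space of $\cO$ at each $y\in\cO$. Minimality is not assumed. Let $s_0$ be the smallest positive singular value of $R(x^\star)$, and put $C=3\sqrt p\,d_{\max}$ and $\rho=s_0/(m+1)$. Consider a funnel $\psi=\varphi\zeta\one$ with $0<\varphi\le1$ and
\[
0<\zeta<\min\Big\{d_{\min},\ \frac{s_0\rho}{C},\ \frac{s_0^2d_{\min}}{2C^2}\Big\}.
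\]
Let $\Omega$ consist of all $(t,z)\in\cF_\psi$ for which $\tilde z=(z,0)$ has distance less than $\rho$ from $\cO$. We show that Theorem~\ref{thm:main} applies to $\Omega$.

Let $0<\omega\le\zeta$ and $g(z)\le c(\omega\one)$. Let $y\in\cO$ be nearest to $\tilde z$, and suppose that $v=\tilde z-y$ satisfies $\|v\|\le\rho$. The vector with entries $\ell_{ij}^2-d_{ij}^2$ has norm at most $C\omega$, and it equals $2R(y)v+(\|v_i-v_j\|^2)_{ij}$. Since $v\perp\ker R(y)$,
\[
C\omega\ge2s_0\|v\|-(m+1)\|v\|^2\ge s_0\|v\| .
\]
In particular $\|v\|<\rho$, so $\Omega$ is open and closed in $\cF_\psi$. Moreover, $\|v_i-v_j\|^2\le2C^2\omega^2/s_0^2<d_{\min}\omega$. An active constraint satisfies $\sigma_a(\ell_a^2-d_a^2)\ge d_{\min}\omega$, and therefore
\[
\sigma_a\langle z_i-z_j,v_i-v_j\rangle=\tfrac12\sigma_a\big(\ell_a^2-d_a^2+\|v_i-v_j\|^2\big)>0 .
\]
Thus all active gradients have a positive inner product with $(v_i-v_L)_{i\in V}$, and no stress exists. The estimate for $\|v\|$ also shows that solutions starting in $\Omega$ satisfy $\operatorname{dist}(\tilde z(t),\cO)\le C\zeta\varphi(t)/s_0$.
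\end{example}

\begin{example}[The admissible width is not a local quantity]\label{ex:flip}
In the plane, take the edges $L1$, $L2$, $12$, $L3$, $13$, $24$, $34$ and the target
\[
z_1=(8,0),\qquad z_2=(4,3),\qquad z_3=(4,-3),\qquad z_4=(12,-s).
\]
Each of the vertices $2,3,4$ is attached to earlier vertices by two non-parallel edges. So the framework is minimally and infinitesimally rigid, uniformly for $s\in[0,1]$. For $s>0$ the number $\gamma=d_{24}-d_{34}$ is positive, and it tends to $0$ with $s$.

Let $s$ be small and $\psi=2\gamma\varphi\one$, where $0<\varphi\le1=\varphi(0)$. Moving $z_3$ onto $z_2$ gives an admissible initial configuration. Along any admissible motion from there, the triangles $L12$ and $L13$ stay nondegenerate and keep the same orientation. Hence $\|z_2-z_3\|\le C'\gamma\varphi(t)$, with $C'$ independent of $s$ and $\varphi$. On the other hand, $\|z_2-z_3\|\ge\ell_{24}-\ell_{34}>\gamma-4\gamma\varphi(t)$. If $\varphi$ drops below $1/(C'+4)$, no admissible motion exists, and so $\delta^\star\le2\gamma$. A width chosen from a neighborhood of the target, as in \cite[Section~3.2]{SCDB}, can therefore be guaranteed only for initial configurations near that target.
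\end{example}

\section{Conclusion}\label{sec:concl}

Distance-based formation control with prescribed performance is possible on every connected graph with realizable distances, provided that the funnels are narrower than $\delta^\star$. The controller is distributed and model-free, and collision constraints can be part of the specification. Centralization and model knowledge do not increase this width as long as the motions depend continuously on the initial time and configuration. Our necessity results do not cover discontinuous or hybrid feedback, or guarantees for almost all initial states. It also remains open whether the inputs can be kept bounded at singular targets when the funnel widths tend to zero.

\small
\begin{thebibliography}{99}

\bibitem{AL} A.~Agrachev and A.~Lerario. Systems of quadratic inequalities. \emph{Proc. Lond. Math. Soc.}, 105:622--660, 2012.

\bibitem{BBK} Y.~Baryshnikov, P.~Bubenik, and M.~Kahle. Min-type Morse theory for configuration spaces of hard spheres. \emph{Int. Math. Res. Not.}, 2014(9):2577--2592, 2014.

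\bibitem{BR08} C.~P. Bechlioulis and G.~A. Rovithakis. Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance. \emph{IEEE Trans. Automat. Control}, 53:2090--2099, 2008.

\bibitem{BR14} C.~P. Bechlioulis and G.~A. Rovithakis. A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems. \emph{Automatica}, 50:1217--1226, 2014.

\bibitem{BIR} T.~Berger, A.~Ilchmann, and E.~P. Ryan. Funnel control of nonlinear systems. \emph{Math. Control Signals Systems}, 33:151--194, 2021.

\bibitem{BHP} J.~Bolte, A.~Hochart, and E.~Pauwels. Qualification conditions in semialgebraic programming. \emph{SIAM J. Optim.}, 28:1867--1891, 2018. arXiv:1705.08219.

\bibitem{Con} R.~Connelly. Rigidity and energy. \emph{Invent. Math.}, 66:11--33, 1982.

\bibitem{DJ} D.~V. Dimarogonas and K.~H. Johansson. On the stability of distance-based formation control. In \emph{Proc. 47th IEEE Conf. Decision and Control}, 2008.

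\bibitem{GJR} J.~Guddat, H.~Th. Jongen, and J.-J. R\"uckmann. On stability and stationary points in nonlinear optimization. \emph{J. Austral. Math. Soc. Ser. B}, 28:36--56, 1986.

\bibitem{Hat} A.~Hatcher. \emph{Algebraic Topology}. Cambridge University Press, 2002.

\bibitem{IRS} A.~Ilchmann, E.~P. Ryan, and C.~J. Sangwin. Tracking with prescribed transient behaviour. \emph{ESAIM Control Optim. Calc. Var.}, 7:471--493, 2002.

\bibitem{KBF} L.~Krick, M.~E. Broucke, and B.~A. Francis. Stabilisation of infinitesimally rigid formations of multi-robot networks. \emph{Internat. J. Control}, 82:423--439, 2009.

\bibitem{MBHB} F.~Mehdifar, C.~P. Bechlioulis, F.~Hashemzadeh, and M.~Baradarannia. Prescribed performance distance-based formation control of multi-agent systems. \emph{Automatica}, 119:109086, 2020.

\bibitem{MLBD} F.~Mehdifar, L.~Lindemann, C.~P. Bechlioulis, and D.~V. Dimarogonas. Low-complexity control for a class of uncertain MIMO nonlinear systems under generalized time-varying output constraints. arXiv:2401.03997, 2024.

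\bibitem{OPA} K.-K. Oh, M.-C. Park, and H.-S. Ahn. A survey of multi-agent formation control. \emph{Automatica}, 53:424--440, 2015.

\bibitem{RW} B.~Roth and W.~Whiteley. Tensegrity frameworks. \emph{Trans. Amer. Math. Soc.}, 265:419--446, 1981.

\bibitem{SCDB} J.~Schaa, M.~Charitidou, D.~V. Dimarogonas, and T.~Berger. Distance-based formation control with prescribed performance for higher-order multi-agent systems. arXiv:2608.12896, 2026.

\bibitem{VND} C.~K. Verginis, A.~Nikou, and D.~V. Dimarogonas. Robust formation control in SE(3) for tree-graph structures with prescribed transient and steady state performance. \emph{Automatica}, 103:538--548, 2019.

\bibitem{Wal} W.~Walter. \emph{Ordinary Differential Equations}. Springer, 1998.

\bibitem{ZWG} J.~Zhao, Y.~Wu, and H.~Garcia de Marina. Almost-global planar formation control on any connected graph without a common orientation. arXiv:2611.27595, 2026.

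\end{thebibliography}

\end{document}
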